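\documentclass{article}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textsc{Sharp smoothness conditions for maximum mean discrepancies of Farey sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Karvonen and Zhigljavsky expressed the Riemann hypothesis as a rate of decay of maximum mean discrepancies of Farey sequences, for kernels whose Hilbert space lies in $W^{1,2}$ and contains a suitable power function. We replace $W^{1,2}$ with the larger space $W^{3/4,4}$ and show that this is best possible among Sobolev spaces. We also relax the second assumption, so that the Gaussian kernel is covered. For Mat\'ern kernels of every order we find the exponent of the discrepancy as a true limit. In particular, the rate along a single subsequence already implies the Riemann hypothesis.
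\end{abstract}

\section{Introduction}

Let $K$ be a continuous positive-semidefinite kernel on $[0,1]$ and $H$ its reproducing kernel Hilbert space (RKHS). Write $F_n=(a_{i,n})_{i=1}^N$ for the $n$th \emph{Farey sequence}, which lists in increasing order the rationals in $[0,1]$ with denominator at most $n$. Its length satisfies $N\sim 3n^2/\pi^2$. The \emph{maximum mean discrepancy} (MMD)~\cite{Gretton} between these points and the uniform measure is
\[
 \MMD(F_n)=\sup_{\|f\|_H\le 1}|E_n(f)|,\qquad\text{where}\qquad
 E_n(f)=\frac1N\sum_{i=1}^N f(a_{i,n})-\int_0^1 f(x)\dif x .
\]
Let $\Theta\in[\frac12,1]$ be the supremum of the real parts of the zeros of the Riemann zeta function. The Riemann hypothesis (RH) says that $\Theta=\frac12$. By a theorem of Franel~\cite{Franel}, it holds if and only if
\begin{equation}\label{eq:Franel}
 \sum_{i=1}^N\Big(\frac iN-a_{i,n}\Big)^2=O(n^{-1+\eps})\qquad\text{for every }\eps>0;
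\end{equation}
see \cite{MikolasSato,Stechkin} for later work. Karvonen and Zhigljavsky~\cite{KZ} deduced that the RH is also equivalent to
\begin{equation}\label{eq:rate}
 \MMD(F_n)=O(n^{-3/2+\eps})\qquad\text{for every }\eps>0
\end{equation}
under two assumptions. The first is that $H$ is contained in the Sobolev space $W^{1,2}$. The second is that $H$ contains a function $a+bx+x^\beta$ with $\beta\in[2,\gamma]\cup\{4,5\}$, where $\gamma\approx3.405$. The second assumption gives access to criteria of Mikol\'as~\cite{Mikolas} and Yoshimoto~\cite{Yoshimoto}, but it rules out the Gaussian kernel~\cite{Minh}.

Two other bounds for $E_n(f)$ are close to our subject. Codec\`a and Perelli~\cite{CP} proved the essentially optimal estimate $E_n(f)=O(n^{\max\{\Theta,1/p\}-2+\eps})$ for $f\in W^{1,p}$ with $1<p\le2$. For periodic $f$, the RH gives $E_n(f)=O(n^{-3/2+\eps})$ if $\sum_k|\hat f(k)||k|^{a}<\infty$ for every $a<\frac12$; see Weber~\cite[Cor.~2.7]{Weber}, and Kanemitsu and Yoshimoto~\cite{KY} for particular Fourier series. Neither condition is satisfied on the whole of a H\"older class $C^s$ with $s<1$.

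We show that three quarters of a derivative are enough, if they are measured in $L^4$ rather than $L^2$. This comes from a determination of the worst-case error exponent of $F_n$ in every Sobolev space $W^{s,p}$ with $s>1/p$. The main point of the proof is to use the quadratic variation of the Mertens function, and not just its size. The same tool gives lower bounds that hold for all large $n$.

\section{Results and remarks}\label{sec:results}

We write $W^{s,p}$ for the Sobolev--Slobodeckij space on $[0,1]$ and $\|\cdot\|_{s,p}$ for its norm. Thus, for $0<s<1$,
\[
 \|f\|_{s,p}=\|f\|_p+\bigg(\int_0^1\!\!\int_0^1\frac{|f(x)-f(y)|^p}{|x-y|^{1+sp}}\dif x\dif y\bigg)^{1/p},
\]
and $W^{s,\infty}=C^s$. We always have $s>1/p$ and take the elements of $W^{s,p}$ to be continuous. The embedding and interpolation properties that we use can be found in~\cite{Triebel}. Define the scaled errors of the trapezoidal rule, and their Dirichlet series, by
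\[
 T_m(f)=\frac{f(0)+f(1)}2+\sum_{j=1}^{m-1}f\Big(\frac jm\Big)-m\int_0^1f(x)\dif x,
 \qquad Z_f(z)=\sum_{m=1}^\infty\frac{T_m(f)}{m^z}.
\]
Under assumption~(a) below, $Z_f$ will be shown to converge in $\re z>\frac12$ for all $f\in H$. The proofs are collected in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Consider the following conditions on the RKHS $H$ of $K$:
\begin{enumerate}
\item[(a)] $H\subseteq W^{s,4}$ for every $s\in(\frac12,\frac34)$;
\item[(b)] the functions $Z_f$, $f\in H$, have no common zero in the strip $\frac12<\re z<1$;
\item[(c)] $H$ contains every $f\in C^\infty([0,1])$ with $f(0)=f(1)=0$.
\end{enumerate}
If (a) and (b) hold, then the RH is equivalent to~\eqref{eq:rate}. More generally, for each $\theta\in[\frac12,1]$,
\[
 \Theta\le\theta\quad\Longleftrightarrow\quad \MMD(F_n)=O(n^{\theta-2+\eps})\ \text{ for every }\eps>0 .
\]
If (a) and (c) hold, then $\MMD(F_n)=n^{\Theta-2+o(1)}$ as $n\to\infty$. In this case the RH follows from the validity of~\eqref{eq:rate} along any one infinite set of indices $n$.
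\end{theorem}

Assumption~(a) holds if $H\subseteq W^{3/4,4}$, which includes the case $H\subseteq W^{1,2}$. It also holds if $H\subseteq C^{3/4}$. Assumption~(b) is the non-vanishing condition behind the method of Mikol\'as~\cite{Mikolas}, imposed on the space $H$ instead of a single function. It can be checked as follows.

\begin{proposition}\label{prop:b}
Let (a) hold. Then each of the following implies (b):
\begin{enumerate}
\item[(i)] A function $\cos(2\pi kx)$ with $k\in\mathbb N$, or a function $a+bx+x^\beta$ with $\beta\in[2,6]$, belongs to the closure of $H$ in $W^{s,4}$ for every $s\in(\frac12,\frac34)$.
\item[(ii)] $H$ contains $x^j$ for infinitely many $j\in\mathbb N$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} therefore contains the theorem of~\cite{KZ}. The indices in~(a) are explained by the next result.

\begin{theorem}\label{thm:sobolev}
Let $1\le p\le\infty$ and $s>1/p$. Then, as $n\to\infty$,
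\[
 \sup_{\|f\|_{s,p}\le1}|E_n(f)|=n^{-\kappa+o(1)},\qquad\text{where}\qquad
 \kappa=\min\Big\{2-\Theta,\ 2s,\ 1+s-\frac1p\Big\}.
\]
\end{theorem}

Under the RH the three terms in the minimum coincide exactly when $(s,p)=(\frac34,4)$.

For stationary kernels the exponent can be read from the behaviour of the kernel at the diagonal. Let $\Lambda$ be a finite positive measure on $[0,\infty)$, and put
\begin{equation}\label{eq:stationary}
 K(x,y)=\Phi(x-y),\qquad \Phi(h)=\int\cos(2\pi th)\,\Lambda(\mathrm dt).
\end{equation}
Let $\nu_\Phi$ be the supremum of those $a\in[0,1]$ for which $\Phi(0)-\Phi(h)=O(|h|^{2a})$ as $h\to0$.

\begin{theorem}\label{thm:stationary}
Suppose that $\nu_\Phi>0$ and that the support of $\Lambda$ has a finite accumulation point or contains a positive integer. Then
\[
 \limsup_{n\to\infty}\frac{\log\MMD(F_n)}{\log n}=-\min\{2-\Theta,\ 1+\nu_\Phi\}.
\]
Thus \eqref{eq:rate} is equivalent to the RH if $\nu_\Phi\ge\frac12$, and is false if $\nu_\Phi<\frac12$.
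\end{theorem}

Here are four families of kernels to which these results apply.
\begin{enumerate}
\item If $\Phi\ne0$ tends to zero at infinity, then $\Lambda$ has no atoms and its support has a finite accumulation point. If $\Phi$ is also Lipschitz at the origin, then the RH is equivalent to~\eqref{eq:rate}. Examples are the Gaussian, inverse multiquadric and sinc kernels, with any length-scale.

\item Up to equivalence of norms, the Mat\'ern kernel of order $\nu>0$ has the RKHS $W^{\nu+1/2,2}$~\cite[Cor.~10.48]{Wendland}. Theorem~\ref{thm:sobolev} gives
\[
 \MMD(F_n)=n^{-\min\{2-\Theta,\,1+\nu\}+o(1)} .
\]
The restriction $\nu\ge\frac12$ in~\cite{KZ} is therefore necessary for~\eqref{eq:rate}.

\item Let $K(x,y)=\sum_{j\ge0}c_j(xy)^j$, where $c_j\ge0$ and $\sum_j j^2c_j<\infty$. Then $H\subseteq C^1$, and $x^j\in H$ whenever $c_j>0$. Hence (a) and (b) hold whenever $K$ is not a polynomial.

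\item Let $K(x,y)=v(x)v(y)e^{xy}$ with any positive $v\in C^{3/4}$. Then $H=vH'$, where $H'$ is a space of entire functions that contains the polynomials. So (a) holds. For $s<\frac34$, polynomials are dense in $W^{s,4}$ and multiplication by $v$ is an automorphism of this space, so (b) holds too. If $v$ is nowhere differentiable, then $H\cap W^{1,2}=\{0\}$, and both assumptions of~\cite{KZ} fail.
\end{enumerate}

\begin{remark}
Assumption~(a) is optimal in the Sobolev scale. If $s\ge\max\{\frac34,\frac12+\frac1p\}$, then $H\subseteq W^{s,p}$ implies~(a) by the Sobolev embedding theorem. For any other pair with $s>1/p$ we have $\kappa<\frac32$, whatever the value of $\Theta$. Fix $\kappa'\in(\kappa,\frac32)$. The uniform boundedness principle provides $f\in W^{s,p}$ for which $n^{\kappa'}E_n(f)$ is unbounded. The RKHS of $x^2y^2+f(x)f(y)$ then lies in $W^{s,p}$ and contains $x^2$, but \eqref{eq:rate} is false for this kernel.

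We make no such claim of optimality for~(b). Some condition of this type is needed, since $E_n$ annihilates all functions that are odd about $\frac12$.
\end{remark}

\begin{remark}
No $N$-point quadrature rule has worst-case error $o(N^{-s})$ on the unit ball of $C^s$~\cite{Novak}. By Theorem~\ref{thm:sobolev}, Farey sequences attain $N^{-s+o(1)}$ precisely when $s\le1-\Theta/2$. So the RH is equivalent to the statement that they are optimal for $C^{3/4}$ up to a factor $N^{o(1)}$.
\end{remark}

\begin{remark}
A recent preprint~\cite{OpenAI} announces that $\Theta\le\frac78$. None of our proofs uses it. Granting this bound, $\Theta$ disappears from several of the exponents above: the MMD is $n^{-1-\nu+o(1)}$ for Mat\'ern kernels of order $\nu\le\frac18$, and the worst-case error in $C^s$ is $N^{-s+o(1)}$ for $s\le\frac9{16}$.
\end{remark}

\section{Implications for energy-distance kernels}

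For $\alpha\in(0,2)$, the squared MMD of the kernel $K_\alpha(x,y)=|x|^\alpha+|y|^\alpha-|x-y|^\alpha$ is the energy distance
\[
 \mathcal E_\alpha(n)=\frac2N\sum_{i=1}^N\int_0^1|x-a_{i,n}|^\alpha\dif x-\frac1{N^2}\sum_{i,j=1}^N|a_{i,n}-a_{j,n}|^\alpha-\frac{2}{(\alpha+1)(\alpha+2)} .
\]
By~\cite[Thm.~4.1]{BartonPoor}, the RKHS consists of the real functions
\[
 f(x)=\int_{\mathbb R}(e^{i\omega x}-1)h(\omega)\dif\omega\qquad\text{with}\qquad\int_{\mathbb R}|h(\omega)|^2|\omega|^{1+\alpha}\dif\omega<\infty .
\]
The frequencies $|\omega|\le1$ contribute a smooth function. On $[0,1]$ the RKHS is therefore $\{f\in W^{(1+\alpha)/2,2}:f(0)=0\}$, and the norms are equivalent by the closed graph theorem. As $E_n$ annihilates constants, Theorem~\ref{thm:sobolev} yields
\begin{equation}\label{eq:energy}
 \mathcal E_\alpha(n)=n^{-\min\{4-2\Theta,\;2+\alpha\}+o(1)}\qquad\text{for every }\alpha\in(0,2).
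\end{equation}

The range $\alpha<1$ is not treated in~\cite{KZ}. In this range, \eqref{eq:energy} shows that $\mathcal E_\alpha(n)=n^{-2-\alpha+o(1)}$ if and only if $\zeta$ has no zeros in $\re z>1-\alpha/2$. For $\alpha=1$ we have $K_1(x,y)=2\min\{x,y\}$, and by \cite[Lem.~4.1]{KZ} the sum in~\eqref{eq:Franel} equals $\frac N2\mathcal E_1(n)+\frac1{6N}$ when $n\ge2$. Hence
\[
 \lim_{n\to\infty}\frac1{\log n}\log\sum_{i=1}^N\Big(\frac iN-a_{i,n}\Big)^2=2\Theta-2 .
\]
Franel's criterion, too, need only be verified along a subsequence.

\section{Proofs}\label{sec:proofs}

We write $A\ll B$ for $A=O(B)$. Implied constants may depend on the kernel, on fixed auxiliary functions and on fixed parameters such as $s$, $p$ and $\eps$. We put $e(x)=e^{2\pi ix}$, and we use the bound $\tau(k)\ll k^\eps$ for the number of divisors of $k$.

\subsection{Farey sums and the Mertens function}

Let $\mu$ be the M\"obius function and $M(x)=\sum_{m\le x}\mu(m)$. For continuous $f$ set
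\[
 b_m(f)=\sum_{d\mid m}\mu(m/d)T_d(f),\qquad
 S_x(f)=\sum_{m\le x}b_m(f)=\sum_{q\le x}M(x/q)T_q(f).
\]
For $m\ge2$, M\"obius inversion shows that $b_m(f)$ is the sum of $f(j/m)-\int_0^1f$ over the reduced fractions $j/m\in(0,1)$. The two endpoints contribute $2T_1(f)$ to $NE_n(f)$. This gives the classical identity (cf.~\cite{Mikolas})
\begin{equation}\label{eq:identity}
 NE_n(f)=S_n(f)+T_1(f).
\end{equation}

For $A\colon[0,\infty)\to\mathbb R$ define the quadratic variation
\[
 V(A;y)=\sup_{0\le x_0<\dots<x_J\le y}\bigg(\sum_{j=1}^J|A(x_j)-A(x_{j-1})|^2\bigg)^{1/2}.
\]
The first lemma strengthens the familiar bound $M(y)\ll y^{\Theta+\eps}$. Its use of Plancherel's theorem is borrowed from mean-square estimates for primes in short intervals, as in~\cite{SV}.

\begin{lemma}\label{lem:variation}
For every $\eps>0$ we have $V(M;y)\ll y^{\Theta+\eps}$ for $y\ge1$.
\end{lemma}

\begin{proof}
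Trivially $V(M;y)\le y$, so assume $\Theta<1$. Fix $\sigma\in(\Theta,1)$ and $\delta\in(0,\frac13)$. We use Littlewood's bound
\[
 1/\zeta(z)\ll(1+|\operatorname{Im}z|)^\delta\qquad(\re z\ge\sigma).
\]
It is proved for $\Theta=\frac12$ in~\cite[\S14.2]{Titchmarsh}, and the proof is the same in general. Indeed, for large $|t|=|\operatorname{Im}z|$ the Borel--Carath\'eodory theorem gives $\log\zeta(z)\ll\log|t|$ in $\re z\ge(\Theta+\sigma)/2$, and the three-circles theorem improves this to $o(\log|t|)$ in $\re z\ge\sigma$.

We may assume that $y$ and all $x_j$ are halves of odd positive integers, so that $J\le y$. Choose $r\in\mathbb N$ with $y^3\le2^r<2y^3$. Apply Perron's formula on $\re z=2$, truncated at height $2^r$, and move the contour to $\re z=\sigma$. For $x\in\{x_0,\dots,x_J\}$ this gives
\[
 M(x)=\sum_{l=0}^rM_l(x)+O(1),\qquad
 M_l(x)=\frac1{2\pi}\int_{I_l}\frac{x^{\sigma+it}}{(\sigma+it)\zeta(\sigma+it)}\dif t,
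\]
where $I_0=[-1,1]$ and $I_l=\{t:2^{l-1}<|t|\le2^l\}$ for $l\ge1$. Each $M_l$ is real and smooth on $(0,\infty)$. By Plancherel's theorem in the variable $\log x$,
\[
 \int_0^\infty\frac{M_l(x)^2}{x^{2\sigma+1}}\dif x\ll2^{l(2\delta-1)},\qquad
 \int_0^\infty\frac{(xM_l'(x))^2}{x^{2\sigma+1}}\dif x\ll2^{l(2\delta+1)} .
\]
All real $u,v$ satisfy $(u-v)^2\le2\bigl|u|u|-v|v|\bigr|$. Together with the Cauchy--Schwarz inequality, this yields
\[
 \sum_{j=1}^J|M_l(x_j)-M_l(x_{j-1})|^2\le4\int_0^y|M_l(x)M_l'(x)|\dif x\ll y^{2\sigma}2^{2l\delta}.
\]
By the triangle inequality in $\ell^2$, we get $V(M;y)\ll y^{\sigma+3\delta}+y^{1/2}$. Take $\sigma$ close to $\Theta$ and $\delta$ small.
\end{proof}

The next lemma is the source of our lower bounds for all large $n$. Put $\varphi_k(x)=\cos(2\pi kx)-1$.

\begin{lemma}\label{lem:lower}
Let $\eta\in(0,1)$. For every sufficiently large $n$ there is a positive integer $k\le n^\eta$ such that $|E_n(\varphi_k)|\gg n^{\Theta-2-\eta}$.
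\end{lemma}

\begin{proof}
Let $\delta=\eta/10$ and fix a non-trivial zero $\rho$ of $\zeta$ with $\sigma=\re\rho>\Theta-\delta$. We first show that
\begin{equation}\label{eq:Pintz}
 \int_1^y|M(x)|\frac{\mathrm dx}x\gg y^{\sigma}\qquad\text{for all large }y .
\end{equation}
This step is due to Pintz~\cite{Pintz}. For $u>0$ let
\[
 w(u)=\frac1{2\pi i}\int_{\re z=2}\frac{z(z-1)\zeta(z)}{(z-\rho)(z+1)^4}\,u^z\dif z .
\]
In $\re z\ge0$ the integrand is holomorphic and $O(u^{\re z}(1+|z|)^{-2})$. Moving the line to the right shows that $w(u)=0$ for $u<1$. Moving it to $\re z=0$ shows that $w$ is bounded. Since $\int_1^\infty M(x)x^{-z-1}\dif x=1/(z\zeta(z))$ on $\re z=2$,
\[
 \int_1^yM(x)w\Big(\frac yx\Big)\frac{\mathrm dx}x
 =\frac1{2\pi i}\int_{\re z=2}\frac{(z-1)y^z\dif z}{(z-\rho)(z+1)^4}
 =\frac{\rho-1}{(\rho+1)^4}\,y^\rho+O(1),
\]
and \eqref{eq:Pintz} follows.

We now pass from this integral to the values $M(n/d)$. Put
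\[
 D=\lfloor n^{\eta/2}\rfloor,\qquad y=n/D,\qquad B=\max_{1\le d\le D^2}|M(n/d)| .
\]
The range $x\le y/D$ contributes $O((y/D)^{\Theta+\delta})=O(D^{-1/2}y^{\Theta+\delta})$ to the integral in~\eqref{eq:Pintz}. The remaining range is the union of the intervals $[n/(d+1),n/d]$ with $D\le d<D^2$. Let $\omega_d$ be the maximum of $|M(x)-M(n/d)|$ on the $d$th interval. Then $\sum_d\omega_d^2\le V(M;y)^2$, so the Cauchy--Schwarz inequality and Lemma~\ref{lem:variation} give
\[
 y^\sigma\ll D^{-1/2}y^{\Theta+\delta}+\sum_{D\le d<D^2}\frac{B+\omega_d}{d}\ll D^{-1/2}y^{\Theta+\delta}+B\log n .
\]
The first term on the right is $O(n^{-\eta/4+2\delta}y^\sigma)=o(y^\sigma)$. Hence $B\gg y^\sigma/\log n\gg n^{\Theta-\eta}$.

Finally, $T_q(\varphi_k)$ equals $q$ if $q\mid k$ and vanishes otherwise. By~\eqref{eq:identity},
\[
 NE_n(\varphi_k)-1=\sum_{q\mid k}qM(n/q).
\]
M\"obius inversion and $\tau(d)\le d$ give $B\le1+N\max_{k\le D^2}|E_n(\varphi_k)|$. The lemma follows, because $B\gg y^\sigma/\log n\to\infty$.
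\end{proof}

\subsection{Proof of Theorem~\ref{thm:sobolev}}

Quadratic variation controls the $L^1$-norm of an exponential sum. The argument is that of Bernstein's theorem on absolutely convergent Fourier series~\cite[Ch.~VI, \S3]{Zygmund}, with the circle and the integers interchanged.

\begin{lemma}\label{lem:L1}
Let $Q\in\{1,2,4,\dots\}$ and let $(u_q)_{q\in\mathbb Z}$ be supported in $[Q,2Q)$. Suppose that $\sum_j|u_{q_j}-u_{q_{j-1}}|^2\le V^2$ for all integers $q_0<\dots<q_J$. Then $P(x)=\sum_qu_qe(-qx)$ satisfies
\[
 \|P\|_2\le Q^{1/2}V\qquad\text{and}\qquad\|P\|_1\ll V\log(2Q).
\]
\end{lemma}

\begin{proof}
We have $|u_q|\le V$. This gives the first bound, and shows that the integral of $|P|$ over $|x|\le1/(4Q)$ is at most $V/2$. For $h\in\mathbb N$, Parseval's identity and a splitting into residue classes modulo $h$ give
\[
 \int_{-1/2}^{1/2}|P(x)|^2|e(hx)-1|^2\dif x=\sum_q|u_{q+h}-u_q|^2\le hV^2 .
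\]
The set $\frac1{4h}\le|x|\le\frac1{2h}$ has measure $\frac1{2h}$, and $|e(hx)-1|^2\ge2$ on it. By the Cauchy--Schwarz inequality, the integral of $|P|$ over this set is at most $V/2$. Now sum over $h=1,2,4,\dots,Q$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $A\colon[0,\infty)\to\mathbb R$ vanish on $[0,1)$ and satisfy $V(A;y)\ll y^\theta$ for $y\ge1$, where $\theta\ge0$. If $2\le p\le\infty$ and $\frac12<s<1$, then for every $\eps>0$
\[
 \sum_{q\le n}A(n/q)T_q(f)\ll n^{\max\{\theta,\;2-2s,\;1-s+1/p\}+\eps}\,\|f\|_{s,p}.
\]
\end{lemma}

\begin{proof}
Let $\|f\|_{s,p}\le1$. The first two steps require only $p\ge2$ and $1/p<s<1$.

\emph{Step 1: frequency decomposition.} Let $g$ be the $1$-periodic extension of $\frac12(f(x)+f(1-x))$. It is continuous and even, and $T_q(g)=T_q(f)$. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Since $g(x)=g(\langle x\rangle)$ and $|\langle x\rangle-\langle y\rangle|\le\langle x-y\rangle$, we have
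\begin{equation}\label{eq:periodic}
 \|g\|_p+\bigg(\int_{\mathbb R}\frac{\|g(\cdot-h)-g\|_p^p}{|h|^{1+sp}}\dif h\bigg)^{1/p}\ll1,
\end{equation}
with the usual modification for $p=\infty$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define trigonometric polynomials $g_R$ by
\[
 \hat g_1(k)=\chi(k)\hat g(k),\qquad \hat g_R(k)=\big(\chi(k/R)-\chi(2k/R)\big)\hat g(k)\quad(R=2,4,8,\dots).
\]
The partial sums of $\sum_Rg_R$ are convolutions of $g$ with an approximate identity, so they converge uniformly to $g$. For $R\ge2$ we have $g_R(x)=\int_{\mathbb R}(g(x-h)-g(x))R\Psi(Rh)\dif h$ with a fixed Schwartz function $\Psi$. The inequalities of Minkowski and H\"older, together with~\eqref{eq:periodic}, show that for all $R$
\begin{equation}\label{eq:LP}
 \|g_R\|_p\ll R^{-s}.
\end{equation}

\emph{Step 2: one block of denominators.} For a power of two $Q\le n$ put
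\[
 B(Q,R)=\sum_{Q\le q<2Q}A(n/q)T_q(g_R).
\]
The sum in the lemma equals $\sum_{Q,R}B(Q,R)$. Let $u_q=qA(n/q)$ for $Q\le q<2Q$, and $u_q=0$ otherwise. For $q,q'\in[Q,2Q)$ we have $|A(n/q)|\le V(A;n/Q)$, and hence
\[
 |u_q-u_{q'}|\le2Q\,|A(n/q)-A(n/q')|+|q-q'|\,V(A;n/Q).
\]
An increment that enters or leaves $[Q,2Q)$ is at most $2Q\,V(A;n/Q)$. So Lemma~\ref{lem:L1} applies with $V\ll Q(n/Q)^\theta$. Let $P$ be the polynomial in that lemma.

We have $T_q(g_R)=q\sum_{l\ne0}\hat g_R(lq)$, and $\hat g_R(k)=0$ for $|k|\ge2R$. Thus $B(Q,R)=0$ unless $R\ge Q$. In that case, with $L=2R/Q$,
\[
 B(Q,R)=\int_0^1g_R(x)U(x)\dif x,\qquad U(x)=\sum_{0<|l|\le L}P(lx).
\]
The triangle inequality gives
\[
 \|U\|_1\le2L\|P\|_1\ll R^\eps LV .
\]
The coefficient of $e(-kx)$ in $U$ vanishes unless $0<|k|\le4R$. It is the sum of $u_q$ over at most $\tau(|k|)$ pairs $(l,q)$ with $lq=k$. By Parseval's identity and the Cauchy--Schwarz inequality,
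\[
 \|U\|_2\ll R^\eps L^{1/2}\|P\|_2\le R^\eps(LQ)^{1/2}V .
\]
Let $r\in[1/p,\frac12]$ be positive. H\"older's inequality, used twice, gives
\[
 |B(Q,R)|\le\|g_R\|_{1/r}\|U\|_{1/(1-r)}\le\|g_R\|_p\|U\|_1^{1-2r}\|U\|_2^{2r}\ll R^{\eps-s}L^{1-r}Q^rV .
\]
After inserting the values of $L$ and $V$ we arrive at
\begin{equation}\label{eq:block}
 B(Q,R)\ll n^\theta Q^{2r-\theta}R^{1-r-s+\eps}.
\end{equation}

\emph{Step 3: summation.} We may assume that $2\eps<s-\frac12$. Take $r=\max\{1/p,\,1-s+2\eps\}$, which is at most $\frac12$. The exponent of $R$ in~\eqref{eq:block} is then negative, and
\[
 \sum_{R\ge Q}|B(Q,R)|\ll(n/Q)^\theta Q^{1+r-s+\eps}\le n^{\max\{\theta,\;1+r-s+\eps\}} .
\]
There are $O(\log 2n)$ values of $Q$, and $1+r-s\le\max\{2-2s,\,1-s+1/p\}+2\eps$. As $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
We begin with the upper bound. By~\eqref{eq:identity} it suffices to show that $S_n(f)\ll n^{2-\kappa+\eps}$ when $\|f\|_{s,p}\le1$. If $p\ge2$ and $\frac12<s<1$, this follows from Lemmas~\ref{lem:variation} and~\ref{lem:upper} with $A=M$.

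Suppose that $p<2$ or $s\ge1$. Let $s_0=\min\{1,\,s,\,s-\frac1p+\frac12\}>\frac12$. Then $W^{s,p}$ embeds in $W^{s',2}$ for every $s'\in(\frac12,s_0)$. The case already proved gives the bound with $\min\{2-\Theta,s_0+\frac12\}$ in place of $\kappa$. This number is at least $\kappa$, because $s_0+\frac12$ is either $\frac32\ge2-\Theta$ or $1+s-\frac1p$.

There remains the case $1/p<s\le\frac12$. We use Steps 1 and 2 above with $A=M$, $\theta=1$ and $r=\frac12$. By~\eqref{eq:block},
\[
 \sum_{R\le n^2}|S_n(g_R)|\ll n^{2-2s+3\eps}.
\]
For $R>n^2$ the function $g_R$ has mean zero, so $S_n(g_R)=\sum_{i=1}^{N-1}g_R(a_{i,n})$. Consecutive Farey fractions are at least $n^{-2}$ apart. Hence the intervals $[a_{i,n},a_{i,n}+1/R]$, $i<N$, are disjoint; call their union $I$. By H\"older's inequality, Bernstein's inequality $\|g_R'\|_p\ll R\|g_R\|_p$ and~\eqref{eq:LP},
\[
 |S_n(g_R)|\le\int_I\big(R|g_R|+|g_R'|\big)\dif x\ll(N/R)^{1-1/p}R^{1-s}=N^{1-1/p}R^{1/p-s}.
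\]
The sum of these terms over $R>n^2$ is $O(n^{2-2s})$. Since $\kappa\le2s$, the upper bound is proved.

For the lower bound we treat the three terms in $\kappa$ separately. As $\|\varphi_k\|_{s,p}\ll k^{\lceil s\rceil}$, Lemma~\ref{lem:lower} with small $\eta$ shows that the worst-case error is at least $n^{\Theta-2-o(1)}$.

The other two terms come from the standard construction with bump functions~\cite{Novak}. Fix a non-zero smooth $\psi\ge0$ with compact support in $(0,1)$. Let $\mathcal J$ be the set of $j\in\{0,\dots,2N-1\}$ for which $(\frac j{2N},\frac{j+1}{2N})$ contains no point of $F_n$, so that $|\mathcal J|\ge N$. The functions
\[
 f_1(x)=\psi(nx)\qquad\text{and}\qquad f_2(x)=\sum_{j\in\mathcal J}\psi(2Nx-j)
\]
vanish on $F_n$, the first because $a_{2,n}=1/n$. Therefore $|E_n(f_1)|\gg n^{-1}$ and $|E_n(f_2)|\gg1$. The bounds $\|f_1\|_{s,p}\ll n^{s-1/p}$ and $\|f_2\|_{s,p}\ll N^s$ are immediate for integers $s\ge0$, and follow for other $s$ by interpolation. So the worst-case error is $\gg n^{-1-s+1/p}$ and $\gg n^{-2s}$ for all $n$.
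\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:b}}

Let $s\in(\frac12,\frac34)$. Apply Lemma~\ref{lem:upper} with $p=4$, $\theta=0$ and $A$ the indicator function of $[1,\infty)$. Since $2-2s>\frac54-s$, we obtain
\begin{equation}\label{eq:partial}
 \sum_{m\le n}T_m(f)\ll n^{2-2s+\eps}\|f\|_{s,4}.
\end{equation}
By partial summation, $Z_f$ converges and is holomorphic in $\re z>2-2s$. Moreover, $f\mapsto Z_f(z)$ is continuous on $W^{s,4}$ for each such $z$. Under~(a), every $Z_f$ with $f\in H$ is thus holomorphic in $\re z>\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~(a). The inclusion $H\subseteq W^{s,4}$ is continuous by the closed graph theorem, because convergence in either space implies pointwise convergence. Theorem~\ref{thm:sobolev}, with $p=4$ and $s$ close to $\frac34$, gives
\begin{equation}\label{eq:MMDupper}
 \MMD(F_n)\ll n^{\Theta-2+\eps}\qquad\text{for every }\eps>0 .
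\end{equation}
This proves one direction of the equivalence.

Conversely, let $\theta\ge\frac12$ and suppose that $\MMD(F_n)\ll n^{\theta-2+\eps}$ for every $\eps>0$. Fix $f\in H$. By~\eqref{eq:identity} we have $S_x(f)\ll x^{\theta+\eps}$. Hence
\begin{equation}\label{eq:G}
 G_f(z)=z\int_1^\infty S_x(f)x^{-z-1}\dif x
\end{equation}
is holomorphic in $\re z>\theta$. For $\re z>2$ it equals $\sum_mb_m(f)m^{-z}$, and so $Z_f(z)=\zeta(z)G_f(z)$. By analytic continuation this identity holds for $\re z>\theta$, $z\ne1$. A zero of $\zeta$ with real part greater than $\theta$ would therefore be a zero of every $Z_f$, $f\in H$. Under~(b) there is none, so $\Theta\le\theta$.

Now assume~(c). Apply the closed graph theorem to the inclusion of the Fr\'echet space in~(c) into $H$. It gives an integer $m$ such that $\|\varphi_k\|_H\ll\|\varphi_k\|_{C^m}\ll k^m$. By Lemma~\ref{lem:lower},
\[
 \MMD(F_n)\gg n^{\Theta-2-(m+1)\eta}
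\]
for every $\eta\in(0,1)$ and all large $n$. Together with~\eqref{eq:MMDupper}, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:b}]
Suppose that $\frac12<\re z<1$ and that $Z_f(z)=0$ for all $f\in H$.

(i) Choose $s<\frac34$ with $2-2s<\re z$. By~\eqref{eq:partial}, $Z_f(z)=0$ on the closure of $H$ in $W^{s,4}$. It is therefore enough to check that $Z_f(z)\ne0$ for the listed functions. For $f(x)=\cos(2\pi kx)$,
\begin{equation}\label{eq:cos}
 Z_f(z)=\sum_{q\mid k}q^{1-z}=\prod_{\ell^a\|k}\frac{\ell^{(a+1)(1-z)}-1}{\ell^{1-z}-1},
\end{equation}
where $\ell$ runs over primes. This does not vanish for $\re z<1$.

For power functions we argue in the manner of~\cite{Mikolas,Yoshimoto}. Since $T_m$ annihilates affine functions, let $f(x)=x^\beta$. The Euler--Maclaurin formula gives
\[
 T_m(f)=\frac{\beta}{12m}+\frac1{6m^2}\int_0^1B_3(\{mx\})f'''(x)\dif x=:\frac\beta{12m}(1-r_m).
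\]
The Bernoulli polynomial satisfies $|B_3|\le\sqrt3/36$ on $[0,1]$, and $\int_0^1|f'''|\le\beta(\beta-1)$. Also, $T_1(f)=\frac12-\frac1{\beta+1}$. For $\beta\in[2,6]$ it follows that
\[
 |r_m|\le\frac{5\sqrt3}{18m}\qquad\text{and}\qquad|r_1|=\frac{|(\beta-2)(\beta-3)|}{\beta(\beta+1)}\le\frac27 .
\]
The Euler product gives $|\zeta(z+1)|\ge\zeta(3)/\zeta(\frac32)>0.460$, whereas
\[
 \bigg|\sum_{m=1}^\infty\frac{r_m}{m^{z+1}}\bigg|\le\frac27+\frac{5\sqrt3}{18}\big(\zeta(\tfrac52)-1\big)<0.451 .
\]
Hence $Z_f(z)=\frac\beta{12}\big(\zeta(z+1)-\sum_mr_mm^{-z-1}\big)\ne0$.

(ii) Let $f_j(x)=x^j$ with $j\ge2$. From
\[
 T_m(f_j)=\int_0^1\big(\{mx\}-\tfrac12\big)f_j'(x)\dif x=\frac1{2m}\int_0^1\{mx\}(1-\{mx\})f_j''(x)\dif x
\]
we get $|T_m(f_j)|\le\min\{1,j/m\}$. If $j\to\infty$ and $j/m\to v\in(0,\infty)$, then
\[
 T_m(f_j)=\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)^j-\frac12-\frac m{j+1}\longrightarrow\frac1{e^v-1}-\frac1v+\frac12 .
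\]
Write $j^{z-1}Z_{f_j}(z)$ as the integral of $T_m(f_j)(m/j)^{-z}$ over $u\in(0,\infty)$, where $m=\lceil ju\rceil$. The integrand is dominated by $\min\{1,1/u\}u^{-\re z}$. Passing to the limit and substituting $v=1/u$, we find
\[
 \lim_{j\to\infty}j^{z-1}Z_{f_j}(z)=\int_0^\infty\Big(\frac1{e^v-1}-\frac1v+\frac12\Big)v^{z-2}\dif v=\Gamma(z-1)\zeta(z-1);
\]
see~\cite[\S2.7]{Titchmarsh} for the last equality. The limit is non-zero because $-1<\re(z-1)<0$. So $Z_{f_j}(z)\ne0$ for all large $j$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}

Let $c_t(x)=\cos(2\pi t(x-\frac12))$. The squared MMD is obtained by applying $E_n$ to $K$ in both variables. Expand $\cos(2\pi t(x-y))$ by the addition formula in $x-\frac12$ and $y-\frac12$. The sine terms are annihilated by $E_n$, so $\MMD(F_n)^2=\int E_n(c_t)^2\Lambda(\mathrm dt)$. By~\eqref{eq:identity},
\[
 N\cdot\MMD(F_n)=\|S_n(c_t)\|_\Lambda+O(1),
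\]
where $\|\cdot\|_\Lambda$ is the $L^2(\Lambda)$-norm in the variable $t$. Put $\theta_0=\max\{\Theta,1-\nu_\Phi\}$. We must show that $\theta_0$ is the infimum of those $\theta>0$ for which
\begin{equation}\label{eq:Sbound}
 \|S_n(c_t)\|_\Lambda\ll n^\theta .
\end{equation}

We need two elementary facts. First, summing a geometric series gives
\begin{equation}\label{eq:cot}
 T_m(c_t)=\sin(\pi t)\,C(t/m),\qquad C(v)=\cot(\pi v)-\frac1{\pi v},
\end{equation}
where removable singularities are filled in by continuity. Second, for $0<a<1$,
\begin{equation}\label{eq:tail}
 \Phi(0)-\Phi(h)\ll|h|^{2a}\quad\Longleftrightarrow\quad\Lambda([X,\infty))\ll X^{-2a}.
\end{equation}
The forward implication follows by averaging over $h\in[0,1/X]$. The reverse one follows from $1-\cos(2\pi th)\ll\min\{1,t^2h^2\}$.

\emph{Step 1: the upper bound.} This is a variant of the argument in~\cite[Cor.~2.7]{Weber}. Take any $\theta\in(\theta_0,1]$, or $\theta=1$ if $\theta_0=1$. In both cases $M(x)\ll x^\theta$ and $1-\theta<\nu_\Phi$.

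If $q>2t$, then $T_q(c_t)\ll t/q$ by~\eqref{eq:cot}. If $q\le2t$, there is a multiple $j_q$ of $q$ nearest to $t$ with $1\le j_q\le2t$. Since $|\sin(\pi t)|\le\min\{1,\pi|t-j_q|\}$, we then have $T_q(c_t)\ll q/(1+|t-j_q|)$. Therefore
\begin{align*}
 |S_n(c_t)|\ll n^\theta\sum_{q=1}^\infty\frac{|T_q(c_t)|}{q^\theta}
 &\ll n^\theta(1+t)^{1-\theta}\bigg(1+\sum_{1\le j\le2t}\frac{\tau(j)}{1+|t-j|}\bigg)\\
 &\ll n^\theta(1+t)^{1-\theta+\eps}.
\end{align*}
By~\eqref{eq:tail}, the last factor belongs to $L^2(\Lambda)$ when $\eps$ is small. This proves~\eqref{eq:Sbound}.

In the remaining two steps we assume~\eqref{eq:Sbound} for some $\theta\in(0,1)$ and show that $\theta\ge\theta_0$.

\emph{Step 2: $\theta\ge\Theta$.} We have $T_m(c_t)=O(1/m)$ locally uniformly in $t\in\mathbb C$. So $Z_{c_t}(z)$ is entire in $t$ and holomorphic in $\re z>0$. Suppose that $\zeta(\rho)=0$ with $\re\rho>\sigma>\theta$. By~\eqref{eq:Sbound} and Tonelli's theorem,
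\[
 \int_1^\infty|S_x(c_t)|x^{-\sigma-1}\dif x<\infty\qquad\text{for $\Lambda$-almost every }t .
\]
For these $t$ the function $G_{c_t}$ in~\eqref{eq:G} is holomorphic in $\re z>\sigma$, and so $Z_{c_t}(\rho)=\zeta(\rho)G_{c_t}(\rho)=0$. By continuity, the entire function $t\mapsto Z_{c_t}(\rho)$ vanishes on the support of $\Lambda$.

By~\eqref{eq:cot}, the coefficient of $t^2$ in its Taylor series is $-\frac{\pi^2}3\zeta(\rho+1)\ne0$. Its zeros therefore have no finite accumulation point. By~\eqref{eq:cos}, none of them is a positive integer. This contradicts the assumption on $\Lambda$.

\emph{Step 3: $\theta\ge1-\nu_\Phi$.} Let $w$ be smooth, with compact support in $(0,\infty)$ and $\int w=0$. For large $X$ put
\[
 Y_w(t)=\sum_{m\ge1}w(m/X)T_m(c_t),\qquad W(u)=\sum_{j\ge1}w(ju).
\]
Since $T_m=\sum_{d\mid m}b_d$,
\[
 Y_w(t)=\sum_{d\ge1}b_d(c_t)W(d/X)=-\int_0^\infty S_{Xu}(c_t)W'(u)\dif u .
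\]
The function $W$ vanishes for large $u$. Comparison with an integral gives
\[
 uW'(u)=\sum_{j\ge1}ju\,w'(ju)=\frac1u\int_0^\infty vw'(v)\dif v+O(1)=O(1),
\]
because $\int w=0$. Minkowski's inequality and~\eqref{eq:Sbound} now show that
\begin{equation}\label{eq:Y}
 \|Y_w\|_\Lambda\ll X^\theta .
\end{equation}

We evaluate $Y_w(t)$ on $X\le t\le1.1X$ for two weights. Let $w_1=\psi'$, where $\psi\ge0$ is smooth, non-zero and supported in $[2,3]$. Insert~\eqref{eq:cot}, replace the sum with an integral and integrate by parts. This gives
\[
 Y_{w_1}(t)=\sin(\pi t)\bigg(t\int_2^3\psi(u)\,C'\Big(\frac t{Xu}\Big)\frac{\mathrm du}{u^2}+O(1)\bigg).
\]
As $C'(v)=1/(\pi v^2)-\pi/\sin^2(\pi v)<0$ on $(0,1)$, we obtain $|Y_{w_1}(t)|\gg X|\sin(\pi t)|$.

Next let $w_2$ be smooth, supported in $[\frac23,3]$, equal to $1$ on $[0.9,1.2]$, and of integral zero. Suppose first that $t$ is not an integer. If $w_2(m/X)\ne0$, then $t/m\in[\frac13,1.65]$. The only pole of $C$ in this interval is at $1$, and so
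\[
 C(t/m)=\frac{t}{\pi(t-m)}+O(1).
\]
In the sum $\sum_mw_2(m/X)/(t-m)$, the terms with $|m-t|\le X/10$ have weight one and add up to $\pi\cot(\pi t)+O(1)$. The other terms contribute $O(1)$. Hence
\[
 Y_{w_2}(t)=t\cos(\pi t)+O(X|\sin(\pi t)|),
\]
and by continuity this also holds for integer $t$.

The two evaluations show that $X\ll|Y_{w_1}(t)|+|Y_{w_2}(t)|$ throughout $[X,1.1X]$. By~\eqref{eq:Y}, it follows that $\Lambda([X,1.1X])\ll X^{-2(1-\theta)}$. Summing over a geometric sequence of scales gives the same bound for $\Lambda([X,\infty))$. Now \eqref{eq:tail} yields $\nu_\Phi\ge1-\theta$, which completes the proof. \qed

\end{document}
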